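# Vaccine priority and equal-risk sharing on commuting networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moschen and Aronna posed the problem of dividing vaccine shipments over time among cities linked by commuting, and found numerically that the capital should be served first. We study this nonconvex SIR control problem, without births and deaths, through its *equal-risk profile*: the distribution of infection that gives every city the same force of infection. When this profile is positive and every city has some initial infection, an exact identity writes the cost of any plan as the cost of one reference city, a timing term, and two measures of unequal risk.

Suppose also that vaccination capacities are proportional to the profile. If the cities start at equal risk and the supply does not exhaust the susceptibles, then an explicit sharing plan is the unique global optimum, for every shipment schedule, provided that one index is at most 1. This index is essentially the number of infections averted by the first dose, and the constant 1 is sharp. For an initially more exposed capital whose satellites differ only in size, every optimal plan that keeps the epidemic below an explicit bound serves the capital first, at least until the susceptible fractions approach the equal-risk ratio. For arbitrary satellites and capacities, we prove the priority of such a capital when it keeps its lead in transmission throughout the campaign and the satellite is subcritical or lightly affected.

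## 1 Introduction

A health authority in a metropolitan area receives vaccines in shipments and must divide them among cities whose residents mix every working day. Two rules compete. One sends the doses to the capital, where transmission is usually fastest. The other shares them among all cities.

For a single population, Behncke (2000) [2] and Hansen and Day (2011) [10] showed that one should vaccinate as early as resources permit. Penn and Donnelly (2023) [19] extended this principle to several groups. The division among cities has mostly been computed numerically, as in Lemaitre et al. (2022) [15].

Moschen and Aronna (2024) [16] combined the commuting model of Nonato et al. (2022) [18] with linear costs, weekly shipments and local capacities. In their simulations the capital is served first, the other cities join once its susceptible fraction has fallen enough, and equal transmission rates lead to more even allocations. They later proved that, within a week of fixed stock, optimal controls are bang-bang with at most one switch [17]. That result does not determine which city receives the doses.

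Exact allocations are known mainly when the whole stock is available at the start. Hill and Longini (2003) [11], Poghotanyan et al. (2018) [20] and Delmas, Dronnier and Zitt (2021) [3] studied the reproduction number, for which the profile used below is an interior critical allocation. For the number of infections, Keeling and Shattock (2012) [12] and Duijzer et al. (2018) [4] showed that unequal allocations can be better. Gavish and Katriel (2022) [8] found reversed priorities at high reproduction numbers. Almeida, Ducasse and Paparelli (2026) [1] reduced the problem with an initial stock to a static one, and solved it for a limited stock when all groups share one force of infection. Feng et al. (2025, 2026) [5, 6] studied numerically how marginal benefits merge and when optimization matters.

In this work we prove conditions under which each of the two rules holds in the nonlinear problem of [16]. We know of no earlier global solution for coupled cities with local transmission and a time-dependent supply.

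### 1.1 Contributions

Births and deaths are neglected throughout. Except in Theorem 3.4, the equal-risk profile is assumed positive, and the optimality results assume capacities proportional to it.

- **An exact cost identity** for arbitrary plans and positive initial data (Theorem 3.1). It gives a computable lower bound on the global optimum when the dose index is at most 1.
- **A global solution with a sharp threshold.** From an equal-risk start, with a supply that does not exhaust the susceptibles, sharing is uniquely optimal if the dose index is at most 1. If the index exceeds 1 and the campaign begins below full capacity, the sharing plan fails on weakly coupled networks with a common transmission rate (Theorem 3.2, Corollary 3.1).
- **Proofs of the capital-first rule.** For a contained epidemic and satellites that differ only in size, an initially more exposed capital has priority down to an explicit level, whatever the shipments (Theorem 3.3, Corollary 3.2). Theorem 3.4 gives a more limited rule for arbitrary satellites.

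The proofs use the function $x-1-\log x$, familiar from Lyapunov functions for multigroup models [9], in a verification argument in the spirit of Krotov [13]. The sign of the commuting term is a time-dependent counterpart of an inequality of Friedland and Karlin [7]. The comparison of two cities resembles the monotonicity argument of Lasry and Lions [14]. Proofs are in Appendix A.

## 2 Methods

### 2.1 Epidemiological modeling

There are $K\ge2$ cities, with populations $n_i>0$ and transmission rates $\beta_i>0$. A fraction $p_{ij}$ of city $i$ works in city $j$, and $P=(p_{ij})$ is stochastic. The daytime populations $P_j^{\rm eff}=\sum_i p_{ij}n_i$ are positive. Residents spend a constant fraction $\alpha\in(0,1)$ of their time at home. The force of infection of [16] is $\lambda=FI$, where

$$F_{ij}=\alpha\beta_i\delta_{ij}+(1-\alpha)\sum_k \frac{p_{ik}\beta_kp_{jk}n_j}{P_k^{\rm eff}}.$$

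The matrix $(n_iF_{ij})$ is symmetric and positive definite. As in [17], we omit births and deaths. Writing $v_i=u_iS_i$ for the doses given per resident and unit of time, the model is

$$S_i'=-\lambda_iS_i-v_i,\qquad I_i'=\lambda_iS_i-\gamma I_i. \tag{1}$$

We assume $S_i(0)>0$, $I_i(0)\ge0$, $S_i(0)+I_i(0)\le1$ and $\lambda_i(0)>0$. Products of vectors are componentwise. Then $\lambda'=F(S\lambda)-\gamma\lambda$, so $\lambda$ stays positive.

A *metropolitan area* has a capital, city 1, with $p_{11}=1$, and satellites $i\ge2$ with $p_{i1}\in(0,1)$ and $p_{ii}=1-p_{i1}$. With $p_i=p_{i1}$, this gives

$$F_{ij}=d_i\delta_{ij}+p_ib_j,\qquad d_i=\beta_i\bigl(1-(1-\alpha)p_i\bigr),\qquad b_j=\frac{(1-\alpha)\beta_1n_jp_j}{P_1^{\rm eff}}. \tag{2}$$

### 2.2 Vaccination and optimal control problem

Let the cumulative supply $D\ge0$ be continuous and nondecreasing, and put $V(t)=\sum_in_i\int_0^tv_i$. A measurable plan $v$ is *admissible* if, on $[0,T]$,

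$$0\le v_i\le v_i^{\max},\qquad V\le D,\qquad S_i>0.$$

The last condition corresponds to bounded rates $u_i$. After rescaling, the cost of [16] is

$$J[v]=c\,V(T)+\gamma\int_0^T\sum_in_iI_i\,dt,\qquad c\ge0. \tag{3}$$

The second term counts the infections completed by time $T$. An *optimal* plan is a global minimizer of $J$ among admissible plans.

Along an admissible plan, define the per-capita adjoint variables by

$$\psi'=-\lambda\theta,\qquad \varphi'=\gamma\varphi-\gamma\mathbf 1-F(S\theta),\qquad \theta=\varphi-\psi,\qquad \psi(T)=\varphi(T)=0. \tag{4}$$

The following facts are essentially contained in [17]. We include a short proof.

**Lemma 2.1.** *On $[0,T)$ we have $\theta_i>0$ and $\varphi_i'<0$, and $S_i\theta_i$ is decreasing. The derivative of $J$ in a bounded direction $\delta v$ is $\sum_in_i\int_0^T(c-\psi_i)\,\delta v_i$. If $v$ is optimal, then for almost every $t$,*

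$$\psi_i(t)>\psi_j(t)\quad\Longrightarrow\quad v_j(t)=0\ \text{ or }\ v_i(t)=v_i^{\max}. \tag{5}$$

Thus $\psi_i(t)$ is the number of infections averted by one more dose in city $i$ at time $t$. We say that $i$ *has priority over* $j$ when $\psi_i>\psi_j$. In an optimal plan, $j$ then receives nothing unless $i$ is working at full capacity.

### 2.3 The equal-risk profile

Define

$$q=F^{-1}\mathbf 1,\qquad Q=\sum_in_iq_i.$$

The network is *at equal risk* when $S$ and $I$ are both multiples of $q$.

**Assumption 2.1.** All entries of $q$ are positive.

**Assumption 2.2.** The capacities are balanced: $v_i^{\max}=q_iv^{\max}$ for some $v^{\max}>0$.

If all $\beta_i$ equal $\beta$, then $q=\mathbf 1/\beta$ for every $P$, and Assumption 2.2 means equal capacities per resident.

**Proposition 2.1.** *In a metropolitan area,*

$$q_i=\frac{1-p_ih}{d_i},\qquad h=\frac{\sum_jb_j/d_j}{1+\sum_jb_jp_j/d_j}.$$

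*Assumption 2.1 holds if and only if $\sum_jb_j(1-p_j)/d_j<1$. If it holds and $\beta_1=\max_i\beta_i$, then $q_1/q_i\le\beta_i/\beta_1$.*

To measure unequal risk, consider the $2K$ *places* formed by the homes and the workplaces of each city. A resident of $i$ spends a share $\xi_{ik}$ of time in place $k$. This share is $\alpha$ for the homes of $i$, zero for other homes, and $(1-\alpha)p_{ij}$ for the workplaces of $j$. Let $\beta^{(k)}$ be the rate of the city containing place $k$. Under Assumption 2.1, put

$$N_k=\sum_i\xi_{ik}n_i,\qquad M_k=\sum_i\xi_{ik}n_iq_i,\qquad r_k=\frac1{M_k}\sum_i\xi_{ik}n_iI_i,$$

$$a_{ik}=\frac{\xi_{ik}\beta^{(k)}M_k}{N_k},\qquad w_k=\frac1Q\sum_in_iq_ia_{ik}.$$

The definition of $F$ and the relation $Fq=\mathbf 1$ give

$$\lambda_i=\sum_ka_{ik}r_k,\qquad Qw_kr_k=\sum_ia_{ik}n_iI_i,\qquad \sum_ka_{ik}=1,\qquad\sum_kw_k=1. \tag{6}$$

We call $r_k$ the risk in place $k$. In the homes of city $i$ it equals $I_i/q_i$.

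## 3 Results

### 3.1 The cost of unequal risk

In Sections 3.1 and 3.2, Assumption 2.1 holds and all $I_i(0)$ are positive. Given a bounded schedule $\bar v\ge0$, define the *reference city* by

$$s'=-sy-\bar v,\qquad y'=(s-\gamma)y,$$

$$y(0)=\prod_kr_k(0)^{w_k},\qquad s(0)+y(0)=\frac1Q\sum_in_i\bigl(S_i(0)+I_i(0)\bigr).$$

We consider only schedules for which $s>0$ on $[0,T]$. The reference cost is $\bar J=Q\int_0^T(c\bar v+\gamma y)$. If the network starts at equal risk, the doses $v=q\bar v$ produce $S=qs$ and $I=qy$, at cost $\bar J$.

Let $\bar\psi$ be the value of a dose in the reference city, given by (4) with $F=1$, $S=s$ and $\lambda=y$. Put

$$\nu=\bar\psi-\bar\psi'/\gamma.$$

We call $\nu(0)$ the *dose index*. It is the number of infections averted by the first dose, extrapolated linearly one infectious period into the past.

**Lemma 3.1.** *We have $\bar\psi'<0$ on $[0,T)$ and*

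$$\bar\psi''=\gamma y(1-\nu),\qquad \bar\psi(T)=\bar\psi'(T)=0. \tag{7}$$

*If $\nu(0)\le1$, then $\bar\psi''>0$ on $(0,T]$. Either of the following conditions implies $\nu(0)\le1$:*

$$\int_0^T(1+\gamma t)\,y(t)\,dt\le1,\qquad\text{or}\qquad s(0)+y(0)\le\gamma.$$

Equation (7) is a scalar linear equation, so the index is easy to compute for any number of cities.

Let $\Phi(x)=x-1-\log x$. For a plan on the network, define

$$H=\sum_kw_k\,\Phi\Bigl(\frac{r_k}{y}\Bigr),\qquad \Gamma=\frac1Q\sum_in_iS_i\Bigl[\Bigl(\sum_ka_{ik}r_k\Bigr)\Bigl(\sum_k\frac{a_{ik}}{r_k}\Bigr)-1\Bigr].$$

Both are nonnegative, the second by the Cauchy–Schwarz inequality. The quantity $H$ measures how far local risks lie from the reference. The quantity $\Gamma$ measures how much risk varies among the places visited by each susceptible person.

**Theorem 3.1 (Cost identity).** *For every admissible plan and every reference schedule,*

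$$\frac{J[v]-\bar J}{Q}=\int_0^T\Bigl[(c-\bar\psi)\Bigl(\frac{V'}{Q}-\bar v\Bigr)+\gamma y(1-\nu)\,H+|\bar\psi'|\,\Gamma\Bigr]dt. \tag{8}$$

The first term depends only on the timing of the total doses. The division among cities enters through the other two, and only the factor $1-\nu$ can make their sum negative.

### 3.2 Global optimality of sharing

Under Assumption 2.2, the fastest possible use of the supply is

$$W(t)=\min\Bigl\{Qv^{\max}t,\ \min_{0\le\tau\le t}\bigl[D(\tau)+Qv^{\max}(t-\tau)\bigr]\Bigr\}.$$

Suppose that $s$ stays positive under the schedule $W'/Q$. It then stays positive if that schedule is stopped at any time $\tau$. Let $\bar\psi^\tau$ be the corresponding dose value. The function $\tau\mapsto\bar\psi^\tau(\tau)$ is continuous and vanishes at $T$. Take $\tau^*=0$ if $\bar\psi^0(0)\le c$, and otherwise take any solution of $\bar\psi^{\tau^*}(\tau^*)=c$. In this subsection we use

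$$\bar v=\frac{W'}{Q}\,\mathbf 1_{[0,\tau^*]},\qquad v_i^*=q_i\bar v.$$

The plan $v^*$ uses the supply as fast as possible until $\tau^*$ and gives city $i$ the fixed share $n_iq_i/Q$.

**Theorem 3.2 (Sharing).** *Under these assumptions, the following hold.*

1. *If $\nu(0)\le1$, then every admissible plan satisfies $J[v]\ge\bar J$.*
2. *If $\nu(0)\le1$ and the network starts at equal risk, then $v^*$ is the unique optimal plan.*
3. *Suppose the network starts at equal risk, and let $m\in(0,1]$ be the second largest eigenvalue of $F\operatorname{diag}(q)$, counted with multiplicity. If on some open interval $\bar v$ is bounded away from $0$ and $v^{\max}$, and*
$$\gamma y(\nu-1)>2(1-m)\,s\,|\bar\psi'|,$$
*then $v^*$ is not optimal.*

**Corollary 3.1 (The threshold is sharp).** *Suppose further that all cities have the same transmission rate and initial proportions, and that $\bar v$ is bounded away from $0$ and $v^{\max}$ on an initial interval. Then $v^*$, which shares doses in proportion to population, is optimal for every commuting matrix $P$ if and only if $\nu(0)\le1$.*

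Under the hypotheses of the corollary and below the threshold, being a commuting hub therefore earns a city no extra doses.

### 3.3 Priority of the capital

We now allow unequal initial risks. Call cities $i$ and $j$ *comparable* if $F_{ik}=F_{jk}$ for all $k\notin\{i,j\}$. The cities of any two-city network are comparable. By (2), so are any two satellites with the same commuting fraction.

Let $A_i(t)=\int_t^T\lambda_iS_i$ be the fraction of city $i$ still to be infected after time $t$.

**Theorem 3.3 (Priority).** *Suppose Assumptions 2.1 and 2.2 hold, and let $i$ and $j$ be comparable. Let $v$ be an optimal plan along which*

$$\int_0^T(1+\gamma t)\,\lambda_k(t)\,dt\le1\qquad\text{for }k=i,j. \tag{9}$$

*Then the following hold for every $t<T$.*

1. *City $i$ has priority over city $j$ at time $t$ if*
$$\lambda_i(t)>\lambda_j(t)\qquad\text{and}\qquad\frac{S_i(t)-A_i(t)}{q_i}\ge\frac{S_j(t)}{q_j}.$$
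2. *If $\lambda_i=\lambda_j$ and $S_i/q_i=S_j/q_j$ at time $t$, then both equalities persist until $T$, and $v_i/q_i=v_j/q_j$ almost everywhere on $[t,T]$.*

**Corollary 3.2 (Capital first).** *Consider a metropolitan area satisfying Assumptions 2.1 and 2.2. Suppose its satellites have the same transmission rate, commuting fraction and initial proportions, and that $\lambda_1(0)\ge\lambda_2(0)$. Let $v$ be an optimal plan with*

$$\varepsilon:=\max_i\int_0^T\lambda_i\,dt\le\frac1{1+\gamma T}.$$

*Then all satellites receive the same doses per resident. The capital has priority over all of them on $(0,t^*)$, where $t^*$ is the first time at which*

$$\frac{S_1}{S_2}\le\frac{q_1}{(1-\varepsilon)\,q_2},$$

*and $t^*=T$ if this never happens.*

Apart from the factor $1-\varepsilon$, this level does not depend on the shipments, the price of a dose or the horizon.

**Remark 3.1.** The hypothesis on the optimal plan can be checked in advance. If some admissible plan costs $J_0$, then (3) shows that every plan of no greater cost has

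$$\varepsilon\le\varepsilon_0:=\frac{J_0}{\gamma}\max_{i,j}\frac{F_{ij}}{n_j}.$$

If also $(1-\varepsilon_0)S_i(0)>v_i^{\max}T$ for all $i$, these plans keep $S$ uniformly positive, and an optimal plan exists by weak-* compactness.

**Remark 3.2.** For the two-city experiment of [16], with $\beta=(0.25,0.18)$, $\alpha=0.64$, $p_{21}=0.2$ and $n_1=10n_2$, Proposition 2.1 gives $q_1/q_2\approx0.718$. The switch reported there occurs near $S_1=0.6$. That experiment uses equal rather than balanced capacities, so the comparison is only indicative.

### 3.4 Satellites with different parameters

For a satellite $i$ of any metropolitan area, put

$$\kappa_1=F_{11}-F_{i1},\qquad\kappa_i=\max\{F_{ii}-F_{1i},0\}\le\beta_i.$$

The next result needs neither Assumption 2.1 nor Assumption 2.2.

**Theorem 3.4.** *Suppose $\lambda_1(0)\ge\lambda_i(0)$, and consider an admissible plan with $\kappa_1S_1>\kappa_iS_i$ on $[0,T]$. If either*

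$$\kappa_iS_i(0)\le\gamma\qquad\text{or}\qquad\int_0^T(1+\kappa_it)\,\lambda_i\,dt\le1,$$

*then the capital has priority over satellite $i$ on all of $[0,T)$.*

The first alternative holds whenever $\beta_i/\gamma\le1$. Appendix B.1 shows that the priority can reverse when both cities face a large epidemic.

## 4 Discussion

The results give a common explanation for two numerical findings of [16]. Below the threshold, identity (8) assigns a positive cost to unequal risk. In the setting of Corollary 3.2, the planner serves the capital first because its susceptible fraction lies above the equal-risk ratio. From an equal-risk start, Theorem 3.2 reduces the network problem to a single stopping time.

Several questions remain open. We do not describe the optimal plan after $t^*$, and we do not prove that it reaches equal risk. For unlike satellites, Theorem 3.4 does not cover campaigns large enough to remove the capital's lead. Above the threshold we show that sharing can fail, but we do not identify the optimum. Latent periods, demography and an explicit alternation of day and night are not covered.

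## A Proofs

### Proof of Lemma 2.1

Put $z=S\theta$, $\rho=-\varphi'$ and $u=v/S$. By (1) and (4),

$$-z'=S\rho+uz,\qquad-\rho'=-\gamma\rho+F(S\rho+uz),\qquad z(T)=0,\quad\rho(T)=\gamma\mathbf 1.$$

In reversed time this linear system has nonnegative off-diagonal coefficients. Hence $z\ge0$ and $\rho_i(t)\ge\gamma e^{-\gamma(T-t)}$. It follows that $z'<0$, and so $z>0$ on $[0,T)$.

Let $(\delta S,\delta I)$ solve the linearization of (1) with zero initial data. The symmetry of $(n_iF_{ij})$ gives

$$\frac d{dt}\sum_in_i(\psi_i\,\delta S_i+\varphi_i\,\delta I_i)=-\sum_in_i(\psi_i\,\delta v_i+\gamma\,\delta I_i).$$

Integration yields the derivative of $J$.

If (5) fails on a set of positive measure, choose a subset of positive measure on which $v_j$ and $v_i^{\max}-v_i$ are bounded away from zero. On it, add $\epsilon/n_i$ to $v_i$ and subtract $\epsilon/n_j$ from $v_j$. This leaves $V$ unchanged. For small $\epsilon>0$ the new plan is admissible and has lower cost. ∎

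### Proof of Proposition 2.1

By (2), the equation $Fq=\mathbf 1$ reads $d_iq_i+p_ih=1$ with $h=\sum_jb_jq_j$. Thus $h$ is the fixed point of the decreasing affine map

$$G(x)=\sum_j\frac{b_j(1-p_jx)}{d_j},$$

which gives the formulas. Since $p_i\le p_1=1$, we have $q>0$ exactly when $h<1$, that is, when $G(1)<1$.

If $\beta_1$ is the largest rate, then $G(1-\alpha)=\sum_jb_j/\beta_j\ge1-\alpha$, so $h\ge1-\alpha$. The function $(1-x)/(1-p_ix)$ is nonincreasing for $x<1$. Therefore

$$\frac{q_1}{q_i}=\frac{d_i}{\alpha\beta_1}\,\frac{1-h}{1-p_ih}\le\frac{d_i}{\beta_1(1-(1-\alpha)p_i)}=\frac{\beta_i}{\beta_1}.\qquad∎$$

### Proof of Lemma 3.1

The proof of Lemma 2.1 applies to the reference city. Writing $\bar\theta$ and $\bar\varphi$ for its other adjoint variables, we obtain $\bar\psi'=-y\bar\theta<0$ on $[0,T)$ and $\gamma\nu=\gamma\bar\psi+y\bar\theta\ge0$. Equation (4) gives

$$\bar\theta'=(\gamma-s)\bar\theta-\gamma(1-\nu).$$

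Together with $y'=(s-\gamma)y$, this proves (7). Consequently

$$(1-\nu)'=y(1-\nu)+|\bar\psi'|,$$

so $\nu(0)\le1$ implies $\nu<1$ on $(0,T]$.

Since $\bar\psi''\le\gamma y$, integration by parts gives

$$\nu(0)=\int_0^T\Bigl(t+\frac1\gamma\Bigr)\bar\psi''\,dt\le\int_0^T(1+\gamma t)\,y\,dt.$$

Finally, $\bar\varphi'<0$ means that $\gamma\bar\psi+(\gamma-s)\bar\theta<\gamma$. If $y(0)\le\gamma-s(0)$, this yields $\nu(0)<1$. ∎

### Proof of Theorem 3.1

Put $\hat s=Q^{-1}\sum_in_iS_i$ and $\hat y=Q^{-1}\sum_in_iI_i$. By (6), $\hat y=\sum_kw_kr_k$ and

$$\frac d{dt}\sum_kw_k\log r_k=\frac1Q\sum_in_iS_i\lambda_i\sum_k\frac{a_{ik}}{r_k}-\gamma=\hat s+\Gamma-\gamma.$$

Define

$$z=\hat s+\hat y-s-y,\qquad x=\sum_kw_k\log(r_k/y).$$

The initial data of the reference city give $z(0)=x(0)=0$. Moreover,

$$z'=-\gamma(\hat y-y)-\Bigl(\frac{V'}Q-\bar v\Bigr),\qquad x'=z-(\hat y-y)+\Gamma,\qquad x=\frac{\hat y-y}{y}-H.$$

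Therefore

$$(\bar\psi z-\bar\psi'x)'=-\Bigl(\gamma\bar\psi-\bar\psi'+\frac{\bar\psi''}y\Bigr)(\hat y-y)-\bar\psi\Bigl(\frac{V'}Q-\bar v\Bigr)+\bar\psi''H-\bar\psi'\Gamma.$$

By (7), the first bracket equals $\gamma$. The function $\bar\psi z-\bar\psi'x$ vanishes at both $0$ and $T$. Integrating gives an expression for $\gamma\int_0^T(\hat y-y)$, and adding $c\int_0^T(V'/Q-\bar v)$ gives (8). ∎

### Proof of Theorem 3.2

The function $W$ satisfies $W(0)=0$, $W\le D$ and $0\le W'\le Qv^{\max}$. Every admissible plan has $V\le W$.

*Part 1.* By the choice of $\tau^*$ and integration by parts,

$$\int_0^T(c-\bar\psi)(V'-Q\bar v)\,dt=\int_0^{\tau^*}|\bar\psi'|\,(W-V)\,dt+\int_{\tau^*}^T(c-\bar\psi)\,V'\,dt\ge0.$$

The other two terms of (8) are nonnegative by Lemma 3.1.

*Part 2.* The plan $v^*$ is admissible and costs $\bar J$, so it is optimal. Any other optimal plan must have $H\equiv0$, because $\nu<1$ on $(0,T]$. Then all $r_k$ equal $y$. Considering the homes gives $I=qy$, and hence $\lambda=y\mathbf 1$. The two equations in (1) now give first $S=qs$ and then $v=q\bar v$.

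*Part 3.* The matrix $F\operatorname{diag}(q)$ is stochastic. It is also self-adjoint and positive definite for the weights $n_iq_i$. Choose an eigenvector $f$ for $m$ with

$$\sum_in_iq_if_i=0,\qquad\sum_in_iq_if_i^2=Q.$$

Let $\zeta\not\equiv0$ be smooth and compactly supported in the given interval. Set

$$e=\zeta'+(1-m)s\zeta,\qquad z=-e'-ye-msy\zeta,\qquad v_i^\epsilon=q_i(\bar v+\epsilon zf_i).$$

The function $z$ is bounded and supported in that interval, and $v^\epsilon$ has the same total doses as $v^*$ at every time. Thus $v^\epsilon$ is admissible for small $\epsilon$. Substitution in the linearization of (1) shows that, uniformly on $[0,T]$,

$$S_i=q_i(s+\epsilon ef_i)+O(\epsilon^2),\qquad I_i=q_iy(1+\epsilon\zeta f_i)+O(\epsilon^2).$$

Hence $r_k/y=1+\epsilon\zeta\tilde f_k+O(\epsilon^2)$, where $Qw_k\tilde f_k=\sum_ia_{ik}n_iq_if_i$. By (6),

$$\sum_ka_{ik}\tilde f_k=mf_i,\qquad\sum_kw_k\tilde f_k^2=m.$$

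The bracket in $\Gamma$ equals $\frac12\sum_{k,l}a_{ik}a_{il}(r_k-r_l)^2/(r_kr_l)$. We obtain

$$H=\tfrac12\epsilon^2m\zeta^2+O(\epsilon^3),\qquad\Gamma=\epsilon^2s(m-m^2)\zeta^2+O(\epsilon^3).$$

Identity (8) becomes

$$\frac{J[v^\epsilon]-J[v^*]}Q=\frac{\epsilon^2m}2\int_0^T\zeta^2\Bigl[\gamma y(1-\nu)+2(1-m)s|\bar\psi'|\Bigr]dt+O(\epsilon^3),$$

which is negative for small $\epsilon\ne0$. ∎

### Proof of Corollary 3.1

Here $q=\mathbf 1/\beta$, the network starts at equal risk, and the reference city does not depend on $P$. If $\nu(0)\le1$, apply part 2 of Theorem 3.2. If $\nu(0)>1$, let $P$ approach the identity. Then $F\operatorname{diag}(q)$ approaches the identity, so $m\to1$, and part 3 applies on an initial interval. ∎

### Proof of Theorem 3.3

Label the two cities 1 and 2, and write $\Delta f=f_1-f_2$.

*Step 1: the two cities receive common inputs.* Put $\kappa_1=F_{11}-F_{21}$ and $\kappa_2=F_{22}-F_{12}$. Comparability gives, for every vector $z$ and $k=1,2$,

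$$(Fz)_k=\kappa_kz_k+L(z),\qquad L(z)=F_{21}z_1+F_{12}z_2+\sum_{l\ge3}F_{1l}z_l.$$

Taking $z=q$ gives $\kappa_1q_1=\kappa_2q_2$. Testing the positive definite matrix $(n_iF_{ij})$ on $(1/n_1,-1/n_2,0,\dots,0)$ gives $\kappa_1/n_1+\kappa_2/n_2>0$. Thus both $\kappa_k$ are positive, and $\kappa_1v_1^{\max}=\kappa_2v_2^{\max}$.

Define

$$X_k=\kappa_kS_k,\quad\eta=L(S\lambda),\quad g=L(S\theta),\quad\pi_k=\lambda_k\theta_k,\quad\Omega_k=\gamma+g-\gamma\psi_k-\pi_k.$$

Both $\eta$ and $g$ are nonnegative, and $g$ is nonincreasing by Lemma 2.1. Equation (4) gives $\theta_k'=(\gamma-X_k)\theta_k-\Omega_k$. Together with (1), this yields

$$\begin{aligned}X_k'&=-\lambda_kX_k-\kappa_kv_k,&\qquad\lambda_k'&=(X_k-\gamma)\lambda_k+\eta,\\ \psi_k'&=-\pi_k,&\pi_k'&=\eta\theta_k-\lambda_k\Omega_k.\end{aligned} \tag{10}$$

*Step 2: $\Omega_k$ is positive.* Since $\Omega_k\le\gamma+g$ and $\pi_k(T)=\psi_k(T)=0$, integration of (10) gives

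$$\pi_k(t)\le(\gamma+g(t))\int_t^T\lambda_k\,d\tau,\qquad\psi_k(t)\le(\gamma+g(t))\int_t^T(\tau-t)\lambda_k\,d\tau.$$

By (9), for $t>0$,

$$\Omega_k(t)\ge(\gamma+g(t))\Bigl(1-\int_t^T\bigl(1+\gamma(\tau-t)\bigr)\lambda_k\,d\tau\Bigr)>0.$$

*Step 3: a monotone quantity.* Put

$$\sigma=\Delta\psi,\qquad x=\log\frac{\lambda_1}{\lambda_2},\qquad N=\Delta X+\Delta\lambda,\qquad\omega=\kappa_1v_1-\kappa_2v_2,$$

and define $E=\sigma N-\sigma'x$. Condition (5) and $\kappa_1v_1^{\max}=\kappa_2v_2^{\max}$ imply $\sigma\omega\ge0$ almost everywhere. From (10),

$$N'=-\gamma\Delta\lambda-\omega,\qquad x'=N-\Delta\lambda+\eta\,\Delta(1/\lambda).$$

Using also $\sigma'=-\Delta\pi$ and $\Delta\Omega=-\gamma\sigma-\Delta\pi$, we find

$$E'=-\sigma\omega+\bigl[\Delta\lambda\,\Delta\Omega-x\,\Delta(\lambda\Omega)\bigr]+\eta\bigl[\Delta\pi\,\Delta(1/\lambda)+x\,\Delta\theta\bigr].$$

The first bracket equals $-\lambda_1\Omega_1\Phi(e^{-x})-\lambda_2\Omega_2\Phi(e^x)$. The second equals $-\theta_1\Phi(e^x)-\theta_2\Phi(e^{-x})$. Hence

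$$E'=-\sigma\omega-(\lambda_2\Omega_2+\eta\theta_1)\,\Phi(e^x)-(\lambda_1\Omega_1+\eta\theta_2)\,\Phi(e^{-x}).$$

Since $E(T)=0$, Step 2 shows that, for $t<T$,

$$E(t)>0\quad\text{unless }\lambda_1\equiv\lambda_2\text{ on }[t,T]. \tag{11}$$

*Step 4: proof of part 2.* The hypotheses give $N(t)=x(t)=0$, so $E(t)=0$. By (11), $\lambda_1\equiv\lambda_2$ on $[t,T]$. Then (10) gives $X_1\equiv X_2$ and $\omega=0$ almost everywhere on this interval.

*Step 5: proof of part 1.* The hypotheses say that

$$x(t)>0,\qquad\Delta X(t)\ge\int_t^T\lambda_1X_1\,d\tau>0.$$

Suppose that $\sigma(t)\le0$. At any time before $T$ at which

$$x>0,\qquad\Delta X>0,\qquad\sigma\le0, \tag{12}$$

we have $N>0$, and (11) gives $\sigma'x<\sigma N\le0$. Thus $\sigma'<0$ at all such times.

Let $t_1$ be the supremum of the times $\tau\le T$ such that (12) holds on $[t,\tau]$. Since $\sigma$ is continuously differentiable, $t_1>t$ and $\sigma<0$ on $(t,t_1]$. Therefore $\omega\le0$ almost everywhere on that interval, and

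$$\Delta X(t_1)\ge\Delta X(t)-\int_t^{t_1}\lambda_1X_1\,d\tau+\int_t^{t_1}\lambda_2X_2\,d\tau>0.$$

Also, by (10),

$$(\Delta\lambda)'=(X_1-\gamma)\Delta\lambda+\lambda_2\Delta X, \tag{13}$$

so $x(t_1)>0$. All three inequalities in (12) are strict at $t_1$, which forces $t_1=T$. But then $\sigma(T)<0$, contrary to (4). ∎

### Proof of Corollary 3.2

The satellites are pairwise comparable and have equal $q_i$, $S_i(0)$ and $\lambda_i(0)$. The bound on $\varepsilon$ implies (9). By part 2 of Theorem 3.3, their states and doses per resident coincide throughout.

Merge them into one satellite with their total population. By (2), admissible plans for this two-city model correspond exactly to admissible plans that treat all satellites alike. The costs, adjoint variables and values $q_1,q_2$ agree. Hence $v$ is optimal for the merged model.

On $[0,t^*)$ we have $(1-\varepsilon)S_1/q_1>S_2/q_2$, so $\Delta X>0$. By (13), $\lambda_1>\lambda_2$ on $(0,t^*)$. Since $A_1(t)\le\varepsilon S_1(t)$, part 1 of Theorem 3.3 applies. ∎

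### Proof of Theorem 3.4

By (2), $F_{1j}\ge F_{ij}$ for $j\ne i$. Therefore

$$(Fz)_1-(Fz)_i\ge\kappa_1z_1-\kappa_iz_i\qquad\text{for }z\ge0.$$

Put $X=\kappa_iS_i$. Taking $z=S\lambda$ gives $(\lambda_1-\lambda_i)'\ge(X-\gamma)(\lambda_1-\lambda_i)$, so $\lambda_1\ge\lambda_i$ throughout.

Let $\sigma=\psi_1-\psi_i$ and $\rho=\varphi_1-\varphi_i$. Using (4) and $z=S\theta$, we obtain on $[0,T)$

$$\sigma'+\lambda_i(\rho-\sigma)\le0,\qquad\rho'-\gamma\rho+X(\rho-\sigma)<0. \tag{14}$$

Fix $t<T$ and solve

$$G_1'=-\lambda_iG_1-XG_2,\qquad G_2'=\lambda_iG_1+(X-\gamma)G_2,\qquad G_1(t)=1,\quad G_2(t)=0.$$

We claim that both functions are positive on $(t,T)$. Otherwise $G_1$ has a first zero $t_0<T$, and $G_2>0$ on $(t,t_0]$. This is impossible if $\kappa_i=0$, so assume $\kappa_i>0$.

Under the first alternative, $Z=\gamma G_1-X(G_1+G_2)$ satisfies $Z(t)\ge0$ and

$$Z'=-\lambda_iZ+u_iX(G_1+G_2).$$

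Thus $Z(t_0)\ge0$, whereas $Z(t_0)=-X(t_0)G_2(t_0)<0$.

Under the second alternative, use $\lambda_i'\ge(X-\gamma)\lambda_i$. It gives $(G_2/\lambda_i)'\le G_1\le1$ on $[t,t_0]$. Since $X\le\kappa_i$,

$$G_1(t_0)\ge1-\int_t^{t_0}\bigl(1+\kappa_i(\tau-t)\bigr)\lambda_i\,d\tau>0.$$

Both cases are contradictory, which proves the claim.

The derivative of $\sigma G_1+\rho G_2$ is $G_1$ times the first expression in (14) plus $G_2$ times the second. It is therefore negative on $(t,T)$. This function equals $\sigma(t)$ at $t$ and zero at $T$, so $\sigma(t)>0$. ∎

## B Further remarks and possible extensions

### B.1 Reversal in large epidemics

The following calculation, a form of the effect studied in [4, 12], shows why the capital-first rule needs restrictions. Consider an isolated unvaccinated city with $R=\beta/\gamma>1$. The function $Z(t)=\gamma\int_0^tI$ solves

$$Z'=\gamma\bigl(I(0)+S(0)(1-e^{-RZ})-Z\bigr).$$

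The value of a first dose is $\psi(0)=\zeta(T)$, where $\zeta=\partial Z/\partial S(0)$ solves

$$\zeta'=\gamma(1-e^{-RZ})-\gamma\bigl(1-RS(0)e^{-RZ}\bigr)\zeta.$$

The last bracket has a positive limit, because the final state is subcritical. Let $T\to\infty$, and then let $(S(0),I(0))\to(1,0)$. With $\chi(x)=x/(1-e^{-x})$, we get

$$\psi(0)\longrightarrow\frac1{\chi'(\chi^{-1}(R))}.$$

The function $\chi$ is strictly convex and $0<\chi'<1$ on $(0,\infty)$. Hence the limit exceeds 1 and decreases strictly with $R$.

Now take $\beta_1>\beta_2>\gamma$. Fix small equal initial infections and then a long horizon. By continuity, if commuting and the total supply are small enough, the satellite has priority over the capital at the start.

### B.2 Other uses of the identity

The proof of Theorem 3.1 uses the network only through (6). These relations also hold with

$$a_{ik}=\xi_{ik},\qquad Q=\sum_k\frac{N_k}{\beta^{(k)}},\qquad w_k=\frac{N_k}{Q\beta^{(k)}},\qquad r_k=\frac{\beta^{(k)}}{N_k}\sum_i\xi_{ik}n_iI_i.$$

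With these choices, and with $Qv^{\max}$ replaced by $\sum_in_iv_i^{\max}$ in $W$, the identity and part 1 of Theorem 3.2 hold without Assumptions 2.1 and 2.2.

For isolated cities with arbitrary rates and positive initial data, one can apply (8) to each city separately, using any admissible plan $\tilde v$ as the reference. This gives

$$J[v]-J[\tilde v]=\sum_in_i\int_0^T\Bigl[(c-\tilde\psi_i)(v_i-\tilde v_i)+\frac{\tilde\psi_i''}{\beta_i}\,\Phi\Bigl(\frac{I_i}{\tilde I_i}\Bigr)\Bigr]dt.$$

Consequently, if the derivative of $J$ at $\tilde v$ is nonnegative toward every admissible plan, and each city has dose index at most 1, then $\tilde v$ is the unique global optimum.
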